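# GRALE: List-Decodable Graph Estimation and Clustering of Separated Gaussian Graph Signals in Fully Polynomial Time

Claude

*Autonomous unpublished manuscript*

***Abstract*—Guarantees for learning several graphs from unlabelled signals by expectation-maximization (EM) require a starting point near the answer. General methods for Gaussian mixtures avoid this requirement, but their cost is super-polynomial in the number of clusters. We show that graph structure removes this cost. Suppose that a fraction $\alpha$ of the data is Gaussian, with any mean and with a nonsingular precision matrix that is diagonally dominant after rescaling. The remaining data are arbitrary. This covers the Laplacian model on every connected weighted graph, and all attractive and walk-summable models. From $\tilde O(p^2\alpha^{-9})$ signals in dimension $p$, the algorithm GRALE (*GRAph List Estimation*) returns at most $2/\alpha$ Gaussians. With high probability, one is within symmetrized Kullback–Leibler divergence $(\alpha^{-1}\log 2p)^{O(1)}$ of the truth. The algorithm consists of linear algebra and convex programs whose number and size are polynomial in both $p$ and $1/\alpha$. It needs no initialization, sparsity or condition number bound. Consequently, $n$ signals (at least the number above) from a mixture of such models with weights at least $2\alpha$ are clustered exactly, with high probability, once the pairwise overlaps are below $\exp(-(\alpha^{-1}\log 2p)^{C}\log n)$. The main tool is a localization result: a large low-rank discrepancy between two graphs can be traced to two truncated Green's functions.**

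***Index Terms*—Multiple graph learning, signal clustering, list-decodable estimation, walk-summable models, Green's functions.**

## I. Introduction

Signals recorded on a common set of nodes often come from several populations, each with its own graph. Yuan *et al.* [1] proposed GRACGE, a regularized EM algorithm that estimates the labels and the Laplacians together. Their theorem gives geometric convergence from a starting point in a ball around the true Laplacians. It leaves open whether the labels and graphs can be found efficiently from the data alone.

For general Gaussians, there is strong evidence that the corresponding task is hard. A cluster can be very thin in one hidden direction while the pooled data look Gaussian. Such "parallel pancakes" give statistical query and cryptographic lower bounds, even for very well separated clusters [5]–[7]. Graphs can also have thin directions that involve every node. Adding many weak edges between two dense communities can greatly reduce the variance of the difference of their averages, while barely changing any effective resistance.

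This paper proves that a graph cannot *hide* such a direction. There are three contributions.

First, suppose that a precision matrix of graph type is known, except that it may be much larger in a few unknown directions. We compute polynomially many planes, one of which contains a direction of unexpectedly small variance (Lemmas 1 and 2).

Second, we use these planes to estimate a graph from a fraction $\alpha$ of the signals when all other signals are adversarial (Theorem 1). The output is a list of at most $2/\alpha$ candidates. The error is polynomial in $1/\alpha$ and $\log p$, and the running time is polynomial in $1/\alpha$ and $p$.

Third, we cluster separated mixtures of $K$ graphs exactly (Corollary 1). When the weights are comparable, the time is polynomial in both $p$ and $K$.

Section II reviews earlier work and Section III sets up the problem. Sections IV and V give the algorithm and its guarantees, and Section VI concludes. The proofs are in the appendices.

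## II. Related Work

The graph Laplacian mixture model [2] and $K$-graphs [3] alternate between clustering and graph fitting. Local convergence of penalized EM was analysed for sparse precision matrices in [4] and for Laplacians in [1]. Those bounds benefit from sparsity and can use fewer samples than ours, but they assume a warm start. A single attractive or walk-summable model can be learned from clean data without condition number bounds [13].

Clustering general separated Gaussians by the methods of [9], [11] takes time at least $p^{\Omega(K)}$. For centered components, Anderson *et al.* [12] achieve $p^{O(1)}f(1/\alpha)$, with a triply exponential bound on $f$. They also proceed by searching for directions of small variance.

The closest results concern list-decodable estimation [8]. Ivkov and Kothari [9] estimate an arbitrary Gaussian with mean, spectral and relative Frobenius errors $\mathrm{poly}(1/\alpha)$. They use $p^{\mathrm{poly}(1/\alpha)}$ samples and time, and a list of size $2^{\mathrm{poly}(1/\alpha)}$. Diakonikolas *et al.* [10] use time $\mathrm{poly}(p/\alpha)$, but may overestimate the variance in some directions by an unbounded factor. Their algorithm is our first step. For graph models we obtain the kind of accuracy in [9], up to powers of $\log p$, in time $\mathrm{poly}(p/\alpha)$.

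Several tools are borrowed. Program (5) combines Laplacian recovery by semidefinite programming [14] with a trace penalty for a low-rank term [15]. Lemma 5 uses the truncation argument behind weak-type bounds for Green's functions [17]. Lemma 6 localizes a spectral embedding, as in [18], using random Fourier features [19]. Lemma 7 is a capacitary inequality in the style of Maz'ya [16], and Lemma 8 uses the ground-state identity. Drawing small subsets in the hope that they are clean is the idea of RANSAC [20]. Our analysis of (7) follows the optimality condition for D-optimal designs [21].

*Notations:* Let $p\ge2$ and $V=\{1,\dots,p\}$, and let $\mathbf e_u$ be the coordinate vectors. We write $A[x]=x^\top Ax$ and $\langle A,B\rangle=\operatorname{tr}(AB)$. Scalar functions act on vectors entrywise. The letters $c,C$ denote positive absolute constants that may change between uses.

For $A\succeq0$ and $B\succ0$, $\lambda_j(A|B)$ is the $j$-th largest eigenvalue of $B^{-1}A$, taken to be zero for $j>p$. Thus $\lambda_{r+1}(A|B)\le t$ if and only if $A[x]\le tB[x]$ on a subspace of codimension at most $r$. In that case, simultaneous diagonalization gives a matrix $N$ with
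$$A\preceq tB+N,\qquad 0\preceq N\preceq A,\qquad \operatorname{rank}N\le r.\tag{1}$$

## III. Preliminaries and Problem Formulation

### A. Graph Signal Model

A matrix is *symmetric diagonally dominant* (SDD) if its quadratic form is
$$L[x]=\sum_{u<v}c_{uv}(x_u-s_{uv}x_v)^2+\sum_uk_ux_u^2,\qquad c_{uv},k_u\ge0,\quad s_{uv}=\pm1.\tag{2}$$
Let $\mathcal W$ be the cone of finite sums $\sum_eb_eb_e^\top$ in which each $b_e$ has at most two nonzero entries. A matrix belongs to $\mathcal W$ exactly when a positive diagonal rescaling of the coordinates makes it SDD [22]. Such a rescaling can be found by linear programming.

A *graph Gaussian* is a law $P=\mathcal N(\mu,\Sigma)$ with $\Theta=\Sigma^{-1}\in\mathcal W$. All nonsingular attractive (MTP$_2$) and walk-summable models are of this form [23]. So is the smooth signal model $\mathcal N(\mu,L^\dagger)$ of [1] on a connected graph with $p+1$ nodes, after the last coordinate is subtracted from the others. Then $\Theta$ is $L$ without its last row and column, and it determines $L$.

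### B. Unlabelled Heterogeneous Graph Signals

The data are $n$ points of $\mathbb R^p$. An unknown subset $S$, with $|S|\ge\alpha n$, consists of independent draws from a graph Gaussian $P$. The other points are added arbitrarily and may depend on $S$. The number $\alpha\in(0,1/2)$ is known. In a mixture, every sufficiently large cluster can play the role of $S$.

### C. Problem Formulation

We seek a short list containing some $Q=\mathcal N(\hat\mu,J^{-1})$ for which the symmetrized Kullback–Leibler divergence
$$\mathcal D(P,Q)=\frac12\sum_j\frac{(\lambda_j-1)^2}{\lambda_j}+\frac12(\Theta+J)[\mu-\hat\mu],\qquad\lambda_j=\lambda_j(J|\Theta),\tag{3}$$
is small. If $\mathcal D(P,Q)\le B$, then $\Theta/(2B+2)\preceq J\preceq(2B+2)\Theta$. The overlap $\int\min(P,Q)=1-d_{\rm TV}(P,Q)$ is then at least $e^{-B}/2$ [25, Lemma 2.6].

For Gaussians and $B\ge1$, we also have
$$\mathcal D(P,Q)\le B,\quad\mathcal D(Q,Q')\le B\quad\Longrightarrow\quad\mathcal D(P,Q')\le CB^2.\tag{4}$$
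Indeed, the first term of (3) is $\frac12\|A-A^{-\top}\|_F^2$ with $A=J^{1/2}\Sigma^{1/2}$. If $A'$ is the corresponding matrix for $(Q,Q')$, then
$$A'A-(A'A)^{-\top}=(A'-A'^{-\top})A+A'^{-\top}(A-A^{-\top}).$$
The spectral bound above controls both this expression and the mean term.

We use real arithmetic. Eigendecompositions, and linear, semidefinite and log-determinant programs of polynomial size, count as polynomial-time operations. Bit complexity is not analysed.

## IV. The GRALE Algorithm

Let $\delta$ be the allowed failure probability. For sufficiently large absolute constants $C_0$ and $C_1$, set
$$\rho=C_0\alpha^{-5},\quad r=\lceil4\rho^2+\log_2p\rceil,\quad R=4r^2,\quad\epsilon=\alpha^4/6,\quad\eta=\alpha^2/8,\quad\Lambda'=r^{C_1}.$$
Let $\kappa$ be the least integer with $\alpha^\kappa\le(16R^2p^7)^{-1}$. The algorithm has four parts.

*1) Coarse Clustering:* We use the following result.

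**Fact 1** ([10, Theorem 1.2]). *Suppose that $n\ge Cp^2\alpha^{-6}\log^5(p/\alpha\delta)$. A polynomial-time algorithm returns $O(1/\alpha)$ disjoint subsets of the data such that, with probability at least $1-\delta$, one of them, $T$, satisfies*
$$|T\cap S|\ge(1-0.01\alpha)|S|,\qquad\|H^{-1/2}\Sigma H^{-1/2}-I\|_F\le\rho,\tag{R0}$$
*where $H=|T|^{-1}\sum_{x\in T}xx^\top$.*

Subsets with singular $H$ are discarded. Note that (R0) allows $\Sigma$ to be arbitrarily smaller than $H$ in a few directions.

*2) Candidate Directions:* Given $J\succ0$, the subroutine $\mathrm{Planes}(J)$ solves
$$\text{minimize }\langle J^{-1},N\rangle\quad\text{subject to}\quad L_0\in\mathcal W,\quad N\succeq0,\quad J\preceq L_0\preceq rJ+N.\tag{5}$$
It then works in rescaled coordinates in which $L_0$ is SDD, and maps its output back at the end. Put $G=L_0^{-1}$ and $\operatorname{clip}_m(y)=\max(-m,\min(m,y))$. The truncated Green's functions define the dictionary
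$$\mathcal A(L_0)=\{L_0\operatorname{clip}_{|G_{ij}|}(G\mathbf e_i):i,j\in V\}.\tag{6}$$
Let $z_1,\dots,z_p$ be $J$-orthonormal eigenvectors of $J^{-1}L_0$, in decreasing order of eigenvalue. For $0\le d\le p$ and $a,a'\in\mathcal A(L_0)$, let $\Pi$ be the projection onto
$$\operatorname{span}(Jz_1,\dots,Jz_d,a,a')$$
that is orthogonal for the inner product $b^\top J^{-1}b'$. The subroutine returns $\Pi\operatorname{span}(\mathbf e_u,\mathbf e_v)$ for all these $\Pi$ and all $u<v$, enlarged to dimension two if necessary. There are at most $p^7$ such planes.

*3) Probing and Refitting:* We maintain a pool of planes, initially the coordinate planes. Let $\mathcal K\supseteq\mathcal W$ be the cone generated by the matrices $bb^\top$ with $b$ in a plane of the pool. It is described by one $2\times2$ semidefinite block per plane.

A *probe* consists of $\kappa$ triples of data points, drawn uniformly with replacement. Its matrix is
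$$\widehat C=\epsilon^{-2}\sum(x-x')(x-x')^\top,$$
where the sum is over the three pairs in each triple. If $\widehat C$ is positive definite on every plane of the pool, we solve
$$\text{maximize }\log\det(H^{-1}+X)\quad\text{subject to}\quad X\in\mathcal K,\quad\langle\widehat C,X\rangle\le1.\tag{7}$$
Other probes are ignored.

*4) List Pruning:* Each recorded fit $(T,X)$ and each data point $y$ define a hypothesis $h$, with
$$J_h=H^{-1}+X,\qquad\mu_h=J_h^{-1}Xy,\qquad\mathcal C_h=\{x\in T:X[x-y]\le36/\alpha\}.$$
Every data point starts with capacity one. Call $h$ *admissible* if there are nonnegative weights $w$ on $\mathcal C_h$, within the remaining capacities and of total $\alpha n/2$, such that
$$w(\mathcal C_{h'})\le\eta n\quad\text{for every hypothesis $h'$ with }J_{h'}\not\preceq\Lambda'J_h.\tag{8}$$
This is a linear feasibility problem.

> **Algorithm 1: GRALE**
>
> 1. Compute the subsets of Fact 1.
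> 2. For each subset $T$, make $\lceil\log_2(4/\delta)\rceil$ independent runs, each with a new pool. A run consists of $R$ rounds of the following steps.
>    - Draw $\lceil2R\alpha^{-3\kappa}\rceil$ fresh probes, solve (7) for each, and record the fits $(T,X)$.
>    - Then add $\mathrm{Planes}\big((H^{-1}+X)/(2+\rho)\big)$ to the pool for every fit.
> 3. While an admissible $h$ exists, output $\mathcal N(\mu_h,J_h^{-1})$ and subtract its weights from the capacities.

## V. Theoretical Guarantees

### A. Notations

From now on, $x\lesssim y$ means $x\le r^Cy$ for an absolute constant $C$. The same notation is used for quadratic forms. In particular, $\log p$, $1/\alpha$, $\rho$, $R$ and $\kappa$ are all $\lesssim1$.

We use two properties of the clean signals:

- **(R1)** $|S|^{-1}\sum_{x\in S}(x-\mu)(x-\mu)^\top\preceq2\Sigma$.
- **(R2)** For every polynomial $q$ of degree at most two, the fraction of $S$ in $\{q\le0\}$ is within $\epsilon$ of $P(q\le0)$.

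### B. Key Ingredients

*1) Localization:* Suppose that one graph greatly exceeds another, but only in a few directions. Then it has a part whose excess is described by two dictionary vectors. The dictionary depends only on the second graph.

**Lemma 1.** *Let $L\in\mathcal W$, and let $L_0\succ0$ be SDD. Suppose that $\lambda_{r+1}(L|L_0)\le r$ and $\lambda:=\lambda_1(L|L_0)\ge r^C$, with $C$ sufficiently large. Then there are $L'\in\mathcal W$ with $L'\preceq L$, vectors $a,a'\in\mathcal A(L_0)$, and $t\in[1,\lambda]$ such that*
$$\lambda_1(L'|L_0)\gtrsim\lambda^{0.55}\sqrt t,\qquad L'\lesssim tL_0\ \text{ on }\{a,a'\}^\perp.$$

*Proof:* See Appendix B. □

*2) Thin Directions:* Localization yields an explicit direction in which the variance has been overestimated.

**Lemma 2.** *Suppose that $0\prec J\preceq\Theta\in\mathcal W$, $\lambda_{r+1}(\Theta|J)\le r$ and $\lambda:=\lambda_1(\Theta|J)\ge r^C$, with $C$ sufficiently large. Then some plane in $\mathrm{Planes}(J)$ contains a vector $b\ne0$ with $J^{-1}[b]\ge\lambda^{1/60}\Sigma[b]$.*

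*3) From Directions to Estimates:* The next two lemmas analyse steps 2 and 3 of Algorithm 1.

**Lemma 3.** *Assume (R0)–(R2). There is $\Lambda\lesssim1$, independent of $C_1$, such that each run on $T$ records, with probability at least $1/2$, a matrix $X^*$ with*
$$\langle\Sigma,X^*\rangle\le1,\qquad\Theta\preceq\Lambda(H^{-1}+X^*).\tag{9}$$

**Lemma 4.** *Assume (R0)–(R2), and suppose that a fit $(T,X^*)$ satisfying (9) was recorded. Then there is $S^*\subseteq S$ with $|S\setminus S^*|\le0.14\alpha|S|$ such that:*

*(i) the weights of some output satisfy $w(S^*)>\eta n$;*

*(ii) every output $Q$ with $w(S^*)>\eta n$ satisfies $\mathcal D(P,Q)\lesssim1$.*

Lemmas 2–4 are proved in Appendix C.

### C. Main Results

**Theorem 1.** *There is an absolute constant $C$ with the following property. Let $\alpha,\delta\in(0,1/2)$ and*
$$n\ge Cp^2\alpha^{-9}\log^5(p/\alpha\delta).\tag{10}$$
*In the model of computation of Section III-C, GRALE runs in time $n^{C}$ and returns at most $2/\alpha$ Gaussians. Suppose that at least $\alpha n$ of the points are independent draws from a graph Gaussian $P$, and the others are added arbitrarily. Then, with probability at least $1-\delta$, some output $Q$ satisfies*
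$$\mathcal D(P,Q)\le B:=(\alpha^{-1}\log2p)^C.$$

*Proof:* See Appendix A-A. □

*Remark 1:* The outputs can be made into graphs. In the Laplacian model, replace each $J_h$ by the reduced Laplacian $L$ that minimizes the convex function $\langle J_h,L^{-1}\rangle+\langle J_h^{-1},L\rangle$. Since $\Theta$ is feasible, (3) and (4) bound the new error by $CB^2$. One listed graph therefore approximates every cut, effective resistance and Laplacian eigenvalue of the true graph within a factor $O(B^2)$.

**Corollary 1.** *Let $n$ signals be drawn independently from a mixture $\sum_{k=1}^K\pi_kP_k$ of graph Gaussians, with all $\pi_k\ge2\alpha$. Suppose that, for a sufficiently large absolute constant $C$, (10) holds and*
$$1-d_{\rm TV}(P_k,P_l)\le e^{-\Delta}\quad(k\ne l),\qquad\Delta=(\alpha^{-1}\log2p)^C\log(n/\delta).\tag{11}$$
*Then $K$ and all $n$ labels can be recovered, up to a permutation of the labels, in time $n^{O(1)}$ and with probability at least $1-\delta$.*

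*Proof:* See Appendix A-B. □

The separation may come from the means, the graphs, or both. Once the labels are recovered, any estimator for labelled signals can be applied, including the joint estimation step of [1].

The last result shows that the error in Theorem 1 must grow polynomially in $1/\alpha$. It also shows that, for large $p$, the sample size is optimal up to powers of $1/\alpha$ and $\log p$.

**Proposition 1.** *Consider any procedure that returns fewer than $p/2$ Gaussians and, in the model of Section III-B, always achieves error at most $B\ge1$ with probability at least $3/4$.*

*(i) If $n\ge8/\alpha$, then $B\ge1/(4\alpha)-1$.*

*(ii) If $B\le c\sqrt p$, then $n\ge cp^2/B^4$.*

*Proof:* See Appendix A-C. □

## VI. Conclusion

Separated mixtures of graph Gaussians can be clustered without initialization, in time polynomial in the number of nodes and in the inverse of the smallest weight. A single graph can be list-decoded even when most signals are adversarial. The exponents are large, so these results concern complexity and do not yet give a practical method. We do not know whether the powers of $\log p$ in Theorem 1 can be removed, or whether the dependence on $1/\alpha$ in (11) can be made logarithmic.

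## Appendix A: Proofs of Main Results

### A. Proof of Theorem 1

By Fact 1, (R0) holds with probability at least $1-\delta/4$. The sets in (R2) have VC dimension $O(p^2)$, and (10) gives $|S|\ge C\epsilon^{-2}(p^2+\log(1/\delta))$. Gaussian covariance concentration and the VC inequality [24] therefore give (R1) and (R2) with probability at least $1-\delta/2$.

By Lemma 3, some run records a matrix satisfying (9), except with probability $\delta/4$. Lemma 4 then gives an output with $\mathcal D(P,Q)\le r^C\le B$.

Each output uses capacity $\alpha n/2$, so there are at most $2/\alpha$ outputs. Finally, $\alpha^{-\kappa}\le16R^2p^7/\alpha$. The numbers of probes, planes and hypotheses are thus polynomial in $n$. □

### B. Proof of Corollary 1

Split the data into two halves and run GRALE on each, with failure parameter $\alpha\delta/8$. We have $K\le1/(2\alpha)$. By a Chernoff bound and a union bound, the following holds with probability at least $1-\delta/2$. In each half, of size $n'$, every cluster has at least $\alpha n'$ points and satisfies the conclusion of Lemma 4, with a set $S_k^*$.

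Each component is then within $B$ of an output of each half. Conversely, at most $0.14\alpha n'$ points lie outside $\bigcup_kS_k^*$. Every output has weight $\alpha n'/2$, so it puts more than $\eta n'$ on some $S_k^*$ and is within $B$ of $P_k$.

Link two outputs when their divergence is at most the bound $CB^2$ in (4). Outputs near the same component are linked. A link between outputs near $P_k$ and $P_l$, with $k\ne l$, would give $\mathcal D(P_k,P_l)\le CB^8$ by two applications of (4). This contradicts (11). The linked classes therefore correspond to the components.

Assign each point to the class of the output from the other half that has the largest density at that point. To bound the error, note that if $\mathcal D(P,Q)\le B$, then under either law the quadratic polynomial $\log(P/Q)$ has mean and standard deviation $O(B)$, by (3). Hence, under either law,
$$\Pr\{|\log(P/Q)|>CBt\}\le e^{-t}\qquad(t\ge1).$$
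Put $t=\log(12n/\alpha\delta)$, $g=CBt$ and $g'=CB(g+t)$. Then $\Delta\ge g'+g+t$. Let $Q_k$ and $Q_l$ be outputs near $P_k$ and $P_l$, with $k\ne l$. We have
$$\int\min(P_k,Q_l)\le Q_l\{Q_l>e^{g'}P_l\}+e^{g'-\Delta}\le2e^{-g-t},$$
and so
$$P_k\{Q_l\ge Q_k\}\le P_k\{Q_k<e^{-g}P_k\}+e^g\int\min(P_k,Q_l)\le3e^{-t}.$$
Each point is independent of the outputs used to classify it. A union bound over the points and the at most $2/\alpha$ outputs gives error probability at most $\delta/2$. □

### C. Proof of Proposition 1

(i) Let $P_i$ be $\mathcal N(0,I)$ with the variance of coordinate $i$ changed to $4\alpha^2$. The standard Gaussian density is at least $2\alpha P_i$. For each $i$, a standard Gaussian sample is therefore a valid input for $P_i$ with probability at least $3/4$, by Chebyshev's inequality. So some output list serves at least $p/2$ indices, and one entry serves two indices $i\ne j$. Its variance in coordinate $i$ is at least $1/(2B+2)$ and at most $4\alpha^2(2B+2)$. This gives the claim.

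(ii) Let $d=\lfloor c_0p/B^2\rfloor$, which is large if $c$ is small compared with $c_0$. Take $\lfloor p/d\rfloor$ disjoint blocks of $d$ nodes. Consider the SDD precisions $I-A/(2d)$, where $A$ is an adjacency matrix with all edges inside blocks. Their eigenvalues lie in $[1/2,3/2]$.

The Varshamov–Gilbert bound [25] gives $e^{c'pd}$ such centered models whose pairwise divergences are all of order $p/d$. For small $c_0$, (4) shows that no Gaussian is within $B$ of two of them. Fano's inequality for lists of size at most $p$, applied to clean samples, gives $np/d\ge c''pd$. □

## Appendix B: Proof of Lemma 1

Throughout, $L_0\succ0$ has the form (2) and $\mathcal A=\mathcal A(L_0)$. If $\psi$ is odd and 1-Lipschitz, termwise comparison in (2) gives $L_0[\psi(x)]\le L_0[x]$. If $\psi$ is also nondecreasing, it gives
$$L_0[\psi(x)]\le\psi(x)^\top L_0x.\tag{12}$$
For an interval $I$, let $\psi_I$ be the odd function whose derivative is the indicator of $I\cup(-I)$. Changing the signs of coordinates preserves the SDD property and transforms $\mathcal A$ accordingly, up to the signs of its vectors.

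For $D=\operatorname{diag}(m)\succeq0$ and $A\subseteq V$, write $m(A)=\sum_{u\in A}m_u$ and $D_A=\operatorname{diag}(m1_A)$.

### A. Averages Over Well-Connected Sets

**Lemma 5.** *Let $\nu$ be a probability measure on $V$, and let $s_u=\pm1$. Suppose that $\operatorname{Var}_{u\sim\nu}(s_ux_u)\le\sigma^2L_0[x]$ for all $x$. Then some $a\in\mathcal A$ satisfies*
$$\mathbb E_\nu x_u^2\le C\sigma^2\log(2p)\,L_0[x]\qquad(x\in a^\perp).$$

*Proof:* Change signs so that all $s_u=1$. Let $\nu'$ be $\nu$ conditioned on the nodes of mass at least $1/(2p)$. Since $\nu'\le2\nu$, both $\operatorname{Var}_{\nu'}(x)$ and $(\nu'^\top x-\nu^\top x)^2$ are at most $2\sigma^2L_0[x]$. It suffices to bound $(\nu'^\top x)^2$ on $a^\perp$.

Choose $i$ with $(G\nu')_i\ge G[\nu']$ and put $g=G\mathbf e_i$. Let $m=G_{ij}$ be a median of $g$ under $\nu'$. For $I=[m,m+t]$, (12) gives $L_0[\psi_I(g)]\le\psi_I(g_i)\le t$. Hence
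$$\tfrac12t^2\,\nu'\{g\ge m+t\}\le\operatorname{Var}_{\nu'}\psi_I(g)\le2\sigma^2t.$$
The lower tail is treated in the same way, so $\nu'\{|g-m|\ge t\}\le8\sigma^2/t$. This probability is zero for $t>16p\sigma^2$, because every atom has mass at least $1/(2p)$. Integration gives
$$\mathbb E_{\nu'}|g-m|\le\zeta:=8\sigma^2(1+\log2p).$$
In particular, $G[\nu']\le m+\zeta$.

If $m\le0$, then $(\nu'^\top x)^2\le G[\nu']L_0[x]\le\zeta L_0[x]$ for all $x$. Otherwise let $h=\operatorname{clip}_m(g)$ and $a=L_0h\in\mathcal A$. We have $L_0[h]\le m$ by (12), and $\nu'^\top h\ge m-\zeta$. Thus
$$L_0[G\nu'-h]=G[\nu']-2\nu'^\top h+L_0[h]\le3\zeta.$$
For $x\in a^\perp$ we have $\nu'^\top x=(G\nu'-h)^\top L_0x$, and Cauchy–Schwarz finishes the proof. □

**Lemma 6.** *Let $D=\operatorname{diag}(m)\succeq0$ be nonzero, with $\lambda_{s+1}(D|L_0)\le t$ and $1\le s\lesssim1$. Then there are $A\subseteq V$ and $a\in\mathcal A$ such that $m(A)\gtrsim m(V)$ and $D_A\lesssim tL_0$ on $a^\perp$.*

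*Proof:* We may assume that $t=1$ and $s\le p$. Let the columns of $F\in\mathbb R^{p\times s}$ be the top $L_0$-orthonormal eigenvectors of $L_0^{-1}D$, and let $F_u$ be its rows. Every $x$ can be written as
$$x=F\beta+x',\qquad|\beta|^2+D[x']\le L_0[x].\tag{13}$$
Put $M=m(V)$ and $h^2=16s/M$. We claim that there are a set $A$, signs $s_u$ and a point $y$ with
$$m(A)\ge\frac M{32s},\qquad|s_uF_u-y|^2\le h^2\log(32s)\quad(u\in A).\tag{14}$$

If $\{u:|F_u|\le h\}$ has mass at least $M/2$, take this set and $y=0$. Otherwise let $\xi\sim\mathcal N(0,h^{-2}I_s)$ and $\phi=\sin(F\xi)$. Then $\mathbb EL_0[\phi]\le s/h^2=M/16$. The matrix $\Gamma=\mathbb E\phi\phi^\top$ has entries
$$\Gamma_{uv}=\tfrac12\big(e^{-|F_u-F_v|^2/2h^2}-e^{-|F_u+F_v|^2/2h^2}\big).$$
Since $\Gamma_{uu}\ge3/8$ when $|F_u|>h$, the matrix $Z=D^{1/2}\Gamma D^{1/2}$ has trace at least $3M/16$. By (13), its trace on the orthogonal complement of the range of $D^{1/2}F$ is at most $M/16$. Therefore $\|Z\|_F^2\ge(M/8)^2/s$. With $d_{uv}=\min_\pm|F_u\pm F_v|$, this implies
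$$\sum_{u,v}m_um_ve^{-d_{uv}^2/h^2}\ge\frac{M^2}{16s}.$$
So some $v$ has $\sum_um_ue^{-d_{uv}^2/h^2}\ge M/(16s)$. The nodes with $d_{uv}^2>h^2\log(32s)$ contribute at most $M/(32s)$ to this sum. The other nodes satisfy (14) with $y=F_v$.

By (13) and (14),
$$\sum_{u\in A}m_u(s_ux_u-y^\top\beta)^2\le32s\log(32s)\,L_0[x].$$
Now apply Lemma 5 to $\nu=m1_A/m(A)$. □

### B. Passing to Level Sets

Let $\omega,\omega'\in\{\pm\mathbf e_u:u\in V\}$. We say that $f\in[-1,1]^V$ *cuts* $(\omega,\omega')$ if one of $\omega^\top f$ and $\omega'^\top f$ has modulus one and their product is nonpositive.

**Lemma 7.** *(i) For $D=\operatorname{diag}(m)\succeq0$, some nonzero $f\in[-1,1]^V$ satisfies*
$$m\{|f|=1\}\ge\tfrac1{16}\lambda_1(D|L_0)L_0[f].$$
*(ii) For $E=\sum_ew_e(\omega_e-\omega'_e)(\omega_e-\omega'_e)^\top$ with $w_e\ge0$, some nonzero $f\in[-1,1]^V$ cuts pairs of total weight at least*
$$\frac{\lambda_1(E|L_0)L_0[f]}{256(3+\log_2p)}.$$

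*Proof:* In each part, let $x$ be a top generalized eigenvector.

(i) For $j\in\mathbb Z$, put $f_j=2^{-j}\psi_{[2^j,2^{j+1}]}(x)$. Termwise comparison gives
$$\sum_j4^jL_0[f_j]\le L_0[x],\qquad\sum_j4^jm\{|f_j|=1\}\ge D[x]/16.$$
One of the $f_j$ therefore works.

(ii) The set $Y=\{0\}\cup\{\pm x_u\}$ has at most $2p$ gaps between consecutive points. For $\ell\in2^{\mathbb Z}$, let $\chi_\ell$ be the odd function with derivative one on the gaps of length at least $\ell/(4p)$ and zero elsewhere. For $j\ge0$, put
$$I_j=[j\ell/8,(j+1)\ell/8],\qquad f_{\ell j}=(8/\ell)\,\psi_{I_j}(\chi_\ell(x)).$$
If $y,y'\in Y$ and $\ell\le|y-y'|<2\ell$, then $|\chi_\ell(y)-\chi_\ell(y')|\ge\ell/2$. The interval between these two values thus contains some $I_j$ or $-I_j$, and the corresponding pair is cut by $f_{\ell j}$. Hence
$$E[x]\le256\sum_{\ell,j}(\ell/8)^2\,w(\text{pairs cut by }f_{\ell j}).$$

Next consider a square $(y-y')^2=d^2$ in (2). The corresponding contribution to $\sum_j(\ell/8)^2L_0[f_{\ell j}]$ is at most $d\min(d,\ell/4)$, and it is zero when $\ell>4pd$. Summing over $\ell$ gives
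$$\sum_{\ell,j}(\ell/8)^2L_0[f_{\ell j}]\le(3+\log_2p)L_0[x].$$
Comparing the last two displays proves (ii). □

### C. From Edges to Endpoints

Consider vectors
$$b_e=\beta_e\mathbf e_{u_e}+\beta'_e\mathbf e_{v_e},\qquad u_e\ne v_e,$$
and $f\in[-1,1]^V$ such that, for all $e$,
$$|f_{u_e}|=1,\qquad(\beta_ef_{u_e})(\beta'_ef_{v_e})\ge0.\tag{15}$$

**Lemma 8.** *Assume (15), and suppose that $L=\sum_eb_eb_e^\top$ satisfies $\lambda_{r+1}(L|L_0)\le r$. Put $m_u=\sum_{e:u_e=u}\beta_e^2$, $q=\lceil\log_2p\rceil$ and $\tau=4r(q+1)$. Then some $\theta\in[0,1]^V$ satisfies*
$$\sum_um_u\theta_u^2\ge m(V)-4\tau L_0[f],\qquad\lambda_{9r+1}\big(\operatorname{diag}(m\theta^2)\,|\,L_0\big)\le2\tau.$$

*Proof:* Change signs so that $f\ge0$, and let $W=\{f>0\}$. Obtain $L_1$ from (2) by replacing each $(x_u+x_v)^2$ by $2x_u^2+2x_v^2$. Then $L_1\succeq L_0$, $L_1[f]\le2L_0[f]$, and $L_1$ has nonpositive off-diagonal entries.

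We first restrict all matrices to $W\times W$. By (15), $L$ is then entrywise nonnegative. Its diagonal part $D$ satisfies $\operatorname{diag}(m)\preceq D$ and $L\preceq2D$. The matrix $U=(D+4rL_1)^{-1}$ is the inverse of an M-matrix, so it is entrywise nonnegative. The same is true of $\Gamma=(UD)^qU$. Also $0\preceq\Gamma\preceq U$.

Let $\xi_j\in[0,1)$ be the eigenvalues of $UD$, and put $Z=\sum_j\xi_j^{q+1}$. By (1), $L\preceq rL_1+N$, where $N\preceq2U^{-1}$ is positive semidefinite of rank at most $r$. Therefore
$$Z=\langle D,\Gamma\rangle\le\langle L,\Gamma\rangle\le\tfrac14\sum_j\xi_j^q(1-\xi_j)+2r\le\tfrac14(Z+1)+2r.$$
The last step treats $\xi_j\ge1/2$ and $\xi_j<1/2$ separately. So $Z\le3r$, and at most $9r$ of the $\xi_j$ exceed $(q+1)/(q+2)$. It follows that, on a subspace of $\mathbb R^W$ of codimension at most $9r$,
$$\sum_um_uy_u^2\le D[y]\le\tau L_1[y].\tag{16}$$

Now let $\theta$ maximize $\sum_um_u\theta_u^2-2\tau L_1[\theta]$ over $[0,1]^W$, and extend it by zero. Comparison with $f$ gives the first assertion. Decreasing a coordinate cannot increase the objective, so $2\tau\theta_u(L_1\theta)_u\le m_u\theta_u^2$. For $x\in\mathbb R^V$, the entrywise product $\theta x$ satisfies
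$$\begin{aligned}L_1[\theta x]&=\sum_ux_u^2\theta_u(L_1\theta)_u-\sum_{u<v}(L_1)_{uv}\theta_u\theta_v(x_u-x_v)^2\\&\le\frac1{2\tau}\sum_um_u\theta_u^2x_u^2+L_0[x].\end{aligned}$$
Taking $y=\theta x$ in (16) gives $\sum_um_u\theta_u^2x_u^2\le2\tau L_0[x]$ on a subspace of codimension at most $9r$. □

### D. Completion of the Proof

Write $L=\sum_eb_eb_e^\top$ with $b_e=\sqrt{w_e}(\omega_e-\gamma_e\omega'_e)$. Here $\gamma_e\in[0,1]$, and $\omega_e,\omega'_e$ are signed coordinate vectors at distinct nodes. Split
$$b_e=\sqrt{w_e}\,\gamma_e(\omega_e-\omega'_e)+\sqrt{w_e}\,(1-\gamma_e)\omega_e.$$
Let $E$ and $D$ be the sums of the outer products of the first and second parts, respectively. The matrix $D$ is diagonal. We have $L\preceq2D+2E$ and $D\preceq2L+2E$, and the same holds for every subfamily.

We will construct $L'$ with $\lambda_1(L'|L_0)\gtrsim s$ and $L'\lesssim tL_0$ on $\{a,a'\}^\perp$, where
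$$(s,t)\in\{(\lambda,\lambda^{0.9}),\ (\lambda^{0.9},\lambda^{0.6}),\ (\lambda^{0.6},1)\}.\tag{17}$$
Each pair satisfies $s\ge\lambda^{0.55}\sqrt t$.

*Case 1: $\lambda_1(E|L_0)\le\lambda^{0.9}$.* Then $\lambda_1(D|L_0)\ge\lambda/4$ and $\lambda_{r+1}(D|L_0)\lesssim\lambda^{0.9}$. Take $f$ from Lemma 7(i) and apply Lemma 6 to $D_{\{|f|=1\}}$. We obtain $A\subseteq\{|f|=1\}$ and $a$ with
$$D_A[f]\gtrsim\lambda L_0[f],\qquad D_A\lesssim\lambda^{0.9}L_0\ \text{ on }a^\perp.$$
Let $L'$ consist of the terms whose $\omega_e$ is located in $A$. The inequalities $D_A\preceq2L'+2E$ and $L'\preceq2D_A+2E$ give the first pair in (17), with $a'=a$.

*Case 2: $\lambda_1(E|L_0)>\lambda^{0.9}$.* Take $f$ from Lemma 7(ii), and keep only the terms whose pairs are cut. They can be written in the form (15) with $\beta_e^2\ge w_e\gamma_e^2$. Hence $\sum_e\beta_e^2\gtrsim\lambda^{0.9}L_0[f]$.

Multiply each $b_e$ by the factor $\theta_{u_e}$ from Lemma 8, and drop the zero vectors. Since $\lambda\ge r^C$, at least half of $\sum_e\beta_e^2$ remains. Apply Lemma 6 to the new matrix $\sum_e\beta_e^2\mathbf e_{u_e}\mathbf e_{u_e}^\top$, and keep the terms with $u_e$ in the resulting set. The remaining family satisfies
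$$\sum_e\beta_e^2\gtrsim\lambda^{0.9}L_0[f],\qquad\sum_e\beta_e^2x_{u_e}^2\lesssim L_0[x]\quad(x\in a^\perp).\tag{18}$$

Call $e$ *balanced* if $1/4\le|\beta'_e/\beta_e|\le4$. Keep either the balanced or the unbalanced terms, whichever carry more of $\sum_e\beta_e^2$. Then (18) still holds. Let $L'\preceq L$ denote the sum of outer products over the current family, and put $D'=\sum_e\beta_e'^2\mathbf e_{v_e}\mathbf e_{v_e}^\top$. Since $\beta'_ex_{v_e}=b_e^\top x-\beta_ex_{u_e}$, we have $\lambda_{r+2}(D'|L_0)\lesssim1$. By (15), $(b_e^\top f)^2\ge\beta_e^2$. There are three possibilities.

*(a) The terms are balanced.* Apply Lemma 6 to $D'$, obtaining a set and a vector $a'$. Keep the terms with $v_e$ in that set. Balance preserves the first part of (18). So $L'[f]\gtrsim\lambda^{0.9}L_0[f]$, while $L'\lesssim L_0$ on $\{a,a'\}^\perp$. This gives the third pair in (17).

*(b) The terms are unbalanced and $\lambda_1(D'|L_0)\le\lambda^{0.6}$.* Then (18) gives the second pair, with $a'=a$.

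*(c) The terms are unbalanced and $\lambda_1(D'|L_0)>\lambda^{0.6}$.* Apply Lemmas 7(i) and 6 to $D'$, as in Case 1. We obtain a nonzero $g\in[-1,1]^V$, a vector $a'$, and a subfamily with
$$|g_{v_e}|=1,\qquad\sum_e\beta_e'^2\gtrsim\lambda^{0.6}L_0[g],\qquad L'\lesssim L_0\ \text{ on }\{a,a'\}^\perp.$$
Let $\tilde g=2\psi_{[1/2,1]}(g)$, so that $L_0[\tilde g]\le4L_0[g]$. If $|g_{u_e}|\le1/2$, then $|b_e^\top\tilde g|=|\beta'_e|$. If $|g_{u_e}|>1/2$, imbalance gives $|b_e^\top g|\ge\frac34|\beta'_e|$. Thus
$$L'[g]+L'[\tilde g]\ge\tfrac12\sum_e\beta_e'^2,$$
which gives the third pair. □

## Appendix C: Proofs of Lemmas 2–4

### A. Proof of Lemma 2

By (1), program (5) has a feasible point with first matrix $\Theta$ and value at most $r\lambda$. Its solution therefore satisfies
$$\lambda_{d+1}(L_0|J)\le r+\frac{r\lambda}{d+1}\qquad(d\ge0).\tag{19}$$
Since $J\preceq L_0$, we have $\lambda_{r+1}(\Theta|L_0)\le r$ and $\lambda':=\lambda_1(\Theta|L_0)\le\lambda$.

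There are $L'\in\mathcal W$ with $L'\preceq\Theta$, dictionary vectors $a,a'$, and $t\in[1,\lambda]$ such that
$$\lambda_1(L'|J)\gtrsim\lambda^{0.52}\sqrt t,\qquad L'\lesssim tL_0\ \text{ on }\{a,a'\}^\perp.\tag{20}$$
Indeed, if $\lambda'\le\lambda^{0.95}$, take $L'=\Theta$ and $t=\lambda^{0.95}$. Otherwise apply Lemma 1 and use $0.95\cdot0.55>0.52$.

Put $\ell=\sqrt{t\lambda}$ and $d=\min(p,\lfloor\ell\rfloor)$. Let $\Pi$ be the projection associated with $d,a,a'$. Write $L'=FF^\top$, where each column of $F$ has at most two nonzero entries. Then change coordinates so that $J=I$. Now $\Pi$ is an orthogonal projection, $\Sigma\preceq I$, and $\|\Sigma^{1/2}F\|_{\rm op}\le1$.

By (19) and (20), $\|(I-\Pi)F\|_{\rm op}^2\lesssim\ell$. Since $\lambda\ge r^C$, it follows that
$$\|\Pi F\|_F^2\ge\|F\|_{\rm op}^2-\|(I-\Pi)F\|_{\rm op}^2\gtrsim\lambda^{0.02}\ell.$$

Let $\Pi'$ be the orthogonal projection onto the row space of $\Pi F$. Its rank is at most $d+2$, and $\Pi F=F\Pi'-(I-\Pi)F\Pi'$. At most $r$ squared singular values of $(I-\Pi)F$ exceed $r$, because $L'\preceq\Theta$. Hence
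$$\|\Sigma^{1/2}\Pi F\|_F^2\le2(d+2)+2\big(r\|(I-\Pi)F\|_{\rm op}^2+r(d+2)\big)\lesssim\ell.$$
Some nonzero column $b$ of $\Pi F$ therefore has $|b|^2\gtrsim\lambda^{0.02}\Sigma[b]$. This column lies in a returned plane. For $\lambda\ge r^C$, the ratio is at least $\lambda^{1/60}$. □

### B. Proof of Lemma 3

Condition (R0) gives
$$H^{-1}\preceq(1+\rho)\Theta,\qquad\lambda_{r+1}(\Theta|H^{-1})\le2.\tag{21}$$

*Step 1: Clean probes rarely underestimate a variance.* Call a probe *faithful* if $\Sigma[b]\le\widehat C[b]$ for every $b$ in every plane of the current pool. The pool is fixed before the probe is drawn. Condition on all points of the probe lying in $S$.

Fix a plane $E$ of the pool, and project the whitened points $\Theta^{1/2}(x-\mu)$ orthogonally onto $\Sigma^{1/2}E$. By (R2), a uniform point of $S$ lies within $\epsilon$ of any given line with probability at most $2\epsilon$. So, except with probability $6\epsilon=\alpha^4$, a triple forms a triangle whose three altitudes exceed $\epsilon$. Such a triangle has width at least $\epsilon$ in every direction, which gives $\Sigma\le\widehat C$ on $E$.

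The pool has at most $4R^2p^7\alpha^{-3\kappa}$ planes. The probe is therefore unfaithful with probability at most $4R^2p^7\alpha^{-3\kappa}\alpha^{4\kappa}\le1/4$.

*Step 2: Each round succeeds or makes progress.* Suppose that $t<R$ rounds have supplied vectors $b_1,\dots,b_t$ in planes of the pool, with $\Sigma[b_j]=1$. For the analysis only, define
$$Y_t=\Theta/p+\sum_{j\le t}b_jb_j^\top\in\mathcal K,\qquad M_t=H^{-1}+Y_t.$$
We have $\langle\Sigma,Y_t\rangle=t+1\le R$. By (R1) and Markov's inequality, a clean probe satisfies $\langle\widehat C,Y_t\rangle\le48\kappa R/\epsilon^2$ with probability at least $3/4$. Thus a probe is clean, is faithful and satisfies this bound with probability at least $\alpha^{3\kappa}/2$. The round contains such a probe except with probability $e^{-R}$.

Let $X$ be its fit, and put $J=H^{-1}+X$. Faithfulness gives $\langle\Sigma,X\rangle\le1$, so $J\preceq(2+\rho)\Theta$. By (1) and (21), $J^{-1}\preceq2\Sigma+N$, where $0\preceq N\preceq J^{-1}$ and $N$ has rank at most $r$. Hence $\langle J^{-1},X\rangle\le2+r$. First-order optimality in (7) now gives
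$$\langle J^{-1},Y_t\rangle\le\langle\widehat C,Y_t\rangle\langle J^{-1},X\rangle\le A:=48\kappa R(r+2)/\epsilon^2.$$
Consequently $M_t\preceq(1+A)J$.

If $\Theta\preceq\Lambda J$, then (9) holds. Otherwise Lemma 2 applies to $J/(2+\rho)$, because $2(2+\rho)\le r$. It supplies a vector $b_{t+1}$ in a plane of the next pool, with $\Sigma[b_{t+1}]=1$ and
$$M_t^{-1}[b_{t+1}]\ge\frac{\Lambda^{1/60}}{(2+\rho)(1+A)}\ge e^3,$$
provided that $\Lambda$ is a sufficiently large fixed power of $r$. Thus $\log\det M_{t+1}\ge\log\det M_t+3$.

*Step 3: Progress cannot last for $R$ rounds.* By (1) and (21), $M_0^{-1}\preceq2\Sigma+N$, where $0\preceq N\preceq p\Sigma$ and $N$ has rank at most $r$. Suppose that all $R$ rounds make progress, and let $Z=\sum_{j\le R}b_jb_j^\top$. Since $\langle\Sigma,Z\rangle=R$,
$$3R\le\log\det\big(I+Z^{1/2}M_0^{-1}Z^{1/2}\big)\le2R+r\log(1+pR).$$
This is false, since $R=4r^2$ and $r\ge\max(16,\log_2p)$. The run therefore succeeds with probability at least $1-Re^{-R}\ge1/2$. □

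### C. Proof of Lemma 4

By (R1) and (9), the average of $X^*[x-\mu]$ over $S$ is at most $2$. Choose $y^*\in S$ with $X^*[y^*-\mu]\le2$. Let $h^*$ be the hypothesis defined by $(T,X^*)$ and $y^*$, and put $S^*=S\cap\mathcal C_{h^*}$. All but a fraction $\alpha/8$ of $S$ satisfy $X^*[x-\mu]\le16/\alpha$. Together with (R0), this gives $|S\setminus S^*|\le0.14\alpha|S|$.

Consider any hypothesis $h$ with $|\mathcal C_h\cap S^*|>\eta n$, defined by $X$ and $y$. It uses the same subset $T$, because the subsets in Fact 1 are disjoint. By (R2) and a Gaussian integral,
$$\frac\eta2\le P\{X[x-y]\le36/\alpha\}\le e\,\mathbb E_Pe^{-\alpha X[x-y]/36}\le e\big(1+\alpha\langle\Sigma,X\rangle/18\big)^{-1/2}.$$
So $\langle\Sigma,X\rangle\lesssim1$. By Markov's inequality, the displayed event contains a point with $X[x-\mu]\le4\langle\Sigma,X\rangle/\eta$. Using (9) and (21), we conclude that
$$\langle\Sigma,X\rangle\lesssim1,\qquad X[y-\mu]\lesssim1,\qquad J_h\preceq(1+\rho+\langle\Sigma,X\rangle)\Theta\preceq\Lambda'J_{h^*},\tag{22}$$
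when $C_1$ is sufficiently large.

(i) By (22), any weights on $S^*$ that are bounded by one satisfy (8) for $h^*$. At termination $h^*$ is not admissible, so the remaining capacity of $S^*$ is less than $\alpha n/2$. Since $|S^*|\ge3\alpha n/4$, the outputs have used more than $\alpha n/4$ of its capacity. There are at most $2/\alpha$ outputs, so one has $w(S^*)>\eta n$.

(ii) Let $h$ be an output with $w(S^*)>\eta n$. Then (22) holds. Also, (8) forces $J_{h^*}\preceq\Lambda'J_h$. Hence
$$\Theta\preceq\Lambda\Lambda'J_h,\qquad\|\Sigma^{1/2}J_h\Sigma^{1/2}-I\|_F\le\rho+\langle\Sigma,X\rangle\lesssim1.$$

It remains to bound the error in the mean. For any $v$, (R0) and (R2) show that at least $|S|/4$ points of $T$ satisfy $|v^\top x|\ge|v^\top\mu|$. Thus $H\succeq(\alpha/4)\mu\mu^\top$, and $H^{-1}[\mu]\le4/\alpha$. The vector $\mu_h$ minimizes the nonnegative function $z\mapsto H^{-1}[z]+X[z-y]$, whose quadratic part is $J_h$. Therefore
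$$J_h[\mu-\mu_h]\le H^{-1}[\mu]+X[\mu-y]\lesssim1.$$
Substituting these three bounds into (3) gives $\mathcal D(P,Q)\lesssim1$. □
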